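\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\xx}{\mathsf{x}}
\newcommand{\yy}{\mathsf{y}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ovg}{\overline g}
\newcommand{\ung}{\underline g}
\let\eps\varepsilon
\DeclareMathOperator{\diag}{diag}

\title{On a Planar Adversarial Classification Problem with Smooth Data which admits no $C^{2,\alpha}$ Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the game of Carlier and Sylvestre between a binary classifier and an adversary who pays a transport cost to corrupt the data. We work on a cube, with the quadratic cost and smooth monotone losses with positive second derivative, such as the logistic loss. For all such losses and in every dimension $d\geq2$, we construct two truncated Gaussian mixtures for which no optimal classifier is $C^{2,\alpha}$ for any $\alpha>0$. At one interior point, the Hessian cannot have a modulus of continuity better than $1/\log(1/r)$. In contrast, a $C^{1,1}$ optimal classifier always exists, and for $d=1$, analytic losses and smooth positive densities, there is a $C^\infty$ one.
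\end{abstract}

\medskip
\textbf{MS Classification:} 49N60, 49Q22, 91A05, 35J96.

\section{Introduction}

Adversarial training protects a classifier by optimizing it against an opponent who may move the data. It is often described as a regularization, and one would like to know how much regularity it actually produces. When displacements are bounded by a given radius, this question was raised by Bungert, Garc\'ia Trillos and Murray \cite{BGM} for the decision boundary. Another common model lets the adversary move points freely at a price, typically the squared distance \cite{SND}, \cite{Brenier26}.

\smallskip

For the second model, Carlier and Sylvestre \cite{CS} proved that a continuous cost and convex monotone coercive losses lead to a continuous optimal classifier. Under slightly stronger assumptions they obtained a Lipschitz one. These results hold for arbitrary class distributions, so one may hope for much more when everything is smooth. Indeed, for the logistic loss and positive analytic densities $f_1,f_{-1}$, the optimal classifier without an adversary is the analytic function $\log(f_1/f_{-1})$.

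\smallskip

Our main purpose is to show that this hope fails already in the plane. Take the quadratic cost on a square and any smooth monotone losses with positive second derivative. We construct a mixture of two Gaussians and a mixture of three Gaussians, truncated to the square, for which all optimal classifiers share an interior singularity. We determine its exact order: on a compact set which carries the corrupted data, the gradient differs from an affine map by a term of order $r/\log(1/r)$ at distance $r$ from the singular point (Theorem \ref{main}). In particular no optimal classifier is $C^{2,\alpha}$, for any $\alpha>0$. The example extends to all dimensions $d\geq2$.

Two short positive results show that it is close to the best possible. By Ilmanen's lemma there is always a $C^{1,1}$ solution. In dimension one, with analytic losses and smooth positive densities, there is a $C^\infty$ solution. The example does not decide whether a solution of class exactly $C^2$ exists.

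\smallskip

We know of no earlier obstruction to regularity for this game with smooth positive densities, but the proof borrows several ideas from optimal transport. Smoothing an atomic configuration to force a discontinuous transport is Loeper's method \cite{Loeper} for costs violating the condition of Ma, Trudinger and Wang \cite{MTW}. A discontinuous attack does not by itself imply that the classifier is singular, since the classifier is not determined where no corrupted data fall. We therefore force three branches of the attack to meet at one point, and show that a wedge of one class is matched there with a half-plane of the other.

For quadratic transport between convex domains, a corner sent to a flat side is a known source of \emph{boundary} singularities, see Collins and Tong \cite{CT} and Collins, Firester and Tong \cite{CFT}. Logarithmic asymptotics of the same type appear in the work of Jonsson, McCleerey, Patram and Scott \cite{JMPS}. Here the wedge is a free boundary created by the game inside the support of the data. It is not known to be convex, and the matching only approximately solves a transport problem. We handle this by an improvement of flatness in the spirit of \cite{DPF}, \cite{CF}, combined with an identity derived from the classical partial Legendre transform.

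\smallskip

Section \ref{sec-setting} recalls the game. Section \ref{sec-contact} rewrites its optimality conditions and proves the two positive results. The example is stated and its global structure is described in section \ref{sec-example}. The singularity is analyzed in section \ref{sec-local}, and section \ref{sec-concl} lists some remaining questions.

\section{Setting and Assumptions}\label{sec-setting}

The classes $i=\pm1$ are described by probability measures $\mu_i$ on $X$, whose densities, when they exist, are denoted by $f_i$.

\begin{assumption}\label{ass}
In the whole paper,
\begin{itemize}
\item $X=[-1,1]^d$, and corrupting $x$ into $z$ costs $\frac12|x-z|^2$ for both classes,
\item the losses $l_{\pm1}:\R\to\R_+$ are $C^\infty$, with $l_1'<0<l_{-1}'$ and $l_{\pm1}''>0$.
\end{itemize}
\end{assumption}

The main example is $l_i(h)=\log(1+e^{-ih})$. Any positive multiple of the cost is also covered, by rescaling the losses.

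A classifier is a function $h\in C(X)$. An attack is a pair of probability measures $\gamma_i$ on $X\times X$ with first marginals $\mu_i$, and we denote its second marginals by $\nu_i$. The adversary receives $\sum_i\int[l_i(h(z))-\frac12|x-z|^2]\,d\gamma_i$. The optimal classifiers are thus the minimizers of
\[
T(h):=\sum_{i=\pm1}\int_X\varphi_i\,d\mu_i,\qquad
\varphi_i(x):=\max_{z\in X}\Big\{l_i(h(z))-\frac12|x-z|^2\Big\}.
\]
We rely on Proposition 4.1, Theorem 4.3 and Proposition 4.7 of \cite{CS}, which take the following form under assumption \ref{ass}.

\begin{thm}[Carlier and Sylvestre]\label{cs}
The game has a value and both players have optimal strategies. A classifier and an attack are both optimal if and only if
\begin{gather}
\varphi_i(x)=l_i(h(z))-\tfrac12|x-z|^2\quad\gamma_i\text{-a.e.},\quad i=\pm1,\label{opt1}\\
l_1'(h)\,\nu_1+l_{-1}'(h)\,\nu_{-1}=0.\label{opt2}
\end{gather}
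\end{thm}

It is convenient to describe a classifier by $g:=l_1\circ h$, and to set
\[
\Theta:=l_{-1}\circ l_1^{-1},\quad\theta:=-\Theta',\quad
M(w,q):=(1+\theta(w))\,\mathrm{Id}+\theta'(w)\,q\otimes q.
\]
Then $\Theta$ is a decreasing diffeomorphism from $(\inf l_1,\infty)$ onto $(\inf l_{-1},\infty)$, we have $\theta>0$ and $\theta'<0$, and \eqref{opt2} reads $\nu_1=\theta(g)\nu_{-1}$. Since $l_1+l_{-1}$ has a minimizer, there is a number $\bar u$ with $\theta(\bar u)=1$.

From now on $x$ denotes a point of class $1$, $y$ a point of class $-1$ and $z$ a corrupted point. Subscripts on points denote coordinates.

\section{Contact Triples and Positive Results}\label{sec-contact}

\subsection{Primal-Dual Conditions}

Let $g$ be optimal, and extend it to $\R^d$ by composing with the projection onto $X$. For $x,y\in X$ and $z\in\R^d$ we have
\begin{equation}\label{obst}
\Theta^{-1}\Big(\varphi_{-1}(y)+\frac12|z-y|^2\Big)\leq g(z)\leq\varphi_1(x)+\frac12|z-x|^2.
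\end{equation}
Let $\ung(z)$ be the maximum of the left-hand side over $y\in X$, and $\ovg(z)$ the minimum of the right-hand side over $x\in X$. Any continuous function between $\ung$ and $\ovg$ is optimal too, because replacing $g$ by it does not increase $\varphi_{\pm1}$.

We call $(x,y,z)\in X^3$ a \emph{contact triple} if both inequalities in \eqref{obst} are equalities. The corresponding points $z$ form a compact set $K$.

\begin{lem}\label{contact}
At a contact triple, $g(z')=g(z)+(z-x)\cdot(z'-z)+O(|z'-z|^2)$ and
\begin{equation}\label{foc}
y=z+\theta(g(z))(z-x).
\end{equation}
Thus $z\in[x,y]$, and $x=\xx(z)$, $y=\yy(z)$ are continuous functions of $z\in K$. The point $z$ is a subgradient of the convex function $\varphi_1+\frac12|\cdot|^2$ at $x$, and of $\varphi_{-1}+\frac12|\cdot|^2$ at $y$. In particular, for $z,z'\in K$,
\begin{equation}\label{mono}
(\xx(z)-\xx(z'))\cdot(z-z')\geq0,\qquad(\yy(z)-\yy(z'))\cdot(z-z')\geq0.
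\end{equation}
If $\mu_{\pm1}$ have positive densities, the optimal attack is unique, and $\varphi_{\pm1}$ and the contact triples do not depend on the optimal classifier. Moreover $\nu_{\pm1}$ are carried by $K$, $\xx(K)=\yy(K)=X$, and for every compact $S\subset K$,
\begin{equation}\label{push}
\xx_\#(\nu_1|_S)=\mu_1|_{\xx(S)},\qquad\yy_\#(\nu_{-1}|_S)=\mu_{-1}|_{\yy(S)}.
\end{equation}
\end{lem}

\begin{proof}
The two smooth bounds in \eqref{obst} touch at $z$, so their gradients agree there. This gives the expansion and \eqref{foc}. The maps $\xx,\yy$ have compact graphs, hence are continuous. The subgradient property follows from the definition of $\varphi_i$.

Fix an optimal attack. By \eqref{opt2} the measures $\nu_{\pm1}$ are equivalent. By \eqref{opt1} they are therefore carried by $K$, with $\xx_\#\nu_1=\mu_1$ and $\yy_\#\nu_{-1}=\mu_{-1}$. If the densities are positive, $\xx$ and $\yy$ are thus onto. Convex functions are differentiable almost everywhere, so almost every point has a single preimage. This gives \eqref{push} and the uniqueness of the attack.

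Finally, \eqref{opt2} determines $g$ $\nu_i$-almost everywhere. Then \eqref{opt1} determines $\varphi_i$ almost everywhere, hence everywhere on $X$. The contact triples are those for which the two outer terms of \eqref{obst} agree, so they are determined as well.
\end{proof}

For positive densities, all these objects therefore inherit the symmetries of the data.

\subsection{Existence of Regular Optimal Classifiers}

Ilmanen's lemma \cite{Ilmanen}, \cite{FZ} states that if a locally semiconvex function on $\R^d$ lies below a locally semiconcave one, then some $C^{1,1}_{\rm loc}$ function lies between them. It applies directly here.

\begin{prop}\label{c11}
Under assumption \ref{ass}, for arbitrary $\mu_{\pm1}$, there is an optimal classifier in $C^{1,1}(X)$.
\end{prop}

\begin{proof}
The functions $\ung\leq\ovg$ are respectively a maximum and a minimum of families which are locally bounded in $C^2$. Apply Ilmanen's lemma and compose with $l_1^{-1}$.
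\end{proof}

\begin{prop}\label{oned}
In addition to assumption \ref{ass}, suppose that $d=1$, that $l_{\pm1}$ are real analytic, and that $f_{\pm1}\in C^\infty(X)$ are positive. Then there is an optimal classifier in $C^\infty(X)$.
\end{prop}

\begin{proof}
The maps $\xx,\yy$ are nondecreasing and onto. Hence $\pm1\in K$, and each map takes the same value at both ends of any gap of $K$. Extend them as constants across the gaps. The subgradient property of lemma \ref{contact} then holds for all $z\in X$. So $\xx(z)$ and $\yy(z)$ achieve the extrema defining $\ovg(z)$ and $\ung(z)$, and $\ovg'(z)=z-\xx(z)$.

The function $z+\theta(\ovg)\ovg'-\yy$ is continuous, has bounded variation and vanishes on $K$. Its derivative $M(\ovg,\ovg')dz-\theta(\ovg)d\xx-d\yy$ therefore vanishes on $K$ and has zero integral over each gap. As $d\xx$ and $d\yy$ are carried by $K$, this means that
\[
\theta\,d\xx+d\yy=1_K\,M\,dz,\qquad\int_JM\,dz=0\ \text{ for each gap }J.
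\]
By \eqref{opt2} and \eqref{push}, $f_1(\xx)d\xx=\theta f_{-1}(\yy)d\yy$. Hence
\[
\ovg''=1-1_K\,B\,M(\ovg,\ovg'),\qquad
B:=\frac{\theta f_{-1}(z+\theta\ovg')}{f_1(z-\ovg')+\theta^2f_{-1}(z+\theta\ovg')}.
\]
After extending $f_{\pm1}$ to smooth positive functions on $\R$, $B$ is a smooth function of $(z,\ovg,\ovg')$, and $0<\theta B<1$.

Fix a contact triple $(x,y,\bar z)$ and set
\[
P(z):=\varphi_1(x)+\tfrac12(z-x)^2,\qquad D(z):=\varphi_{-1}(y)+\tfrac12(z-y)^2-\Theta(P(z)).
\]
The function $D$ is analytic, nonnegative and unbounded on $\R$, and $D(\bar z)=0$. So $D''=M(P,P')\sim c(z-\bar z)^{2k}$ as $z\to\bar z$, for some $c>0$ and $k\geq0$. Suppose that $w$ has the same value and slope as $P$ at $\bar z$, and that $|w''-1|\leq C|M(w,w')|$. Gronwall's lemma gives $|w-P|+|w'-P'|=O(|z-\bar z|^{2k+1})$, whence $M(w,w')\sim D''$.

Taking $w=\ovg$, we see that a small neighbourhood of $\bar z$ contains no whole gap. Each side of $\bar z$ in $X$ thus lies locally either in $K$ or in one gap. Now let $w$ be the smooth local solution of $w''=1-BM$ with these Cauchy data. On a side contained in $K$, $w=\ovg$. On a side contained in a gap, $\ovg=P$ and $\Theta(\ung)=\Theta(P)+D$, whereas
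\[
P-w\sim BD,\qquad\Theta(w)-\Theta(P)\sim\theta BD.
\]
In both cases $\ung\leq w\leq\ovg$ near $\bar z$. Inside a gap, $\ovg$ itself is smooth. A partition of unity now gives a smooth function between $\ung$ and $\ovg$ on $X$.
\end{proof}

\section{The Example}\label{sec-example}

\subsection{Statement}

Let $d=2$. Given $a,\eps,\rho>0$, let $\mu_1$ and $\mu_{-1}$ be the normalized restrictions to $X$ of
\begin{equation}\label{data}
\frac12\sum_{j=\pm1}\mathcal N\big(jae_2,\rho^2\diag(\eps^2,1)\big)
\quad\text{and}\quad
\frac13\sum_{j=-1}^{1}\mathcal N\big(jae_1,\rho^2\diag(1,\eps^2)\big).
\end{equation}
Both densities are positive and analytic on $X$.

\begin{thm}\label{main}
Under assumption \ref{ass} with $d=2$, choose successively $a$, $\eps$ and $\rho$ small enough in \eqref{data}. Then there are a point $z^*$, interior to $X$ and non-isolated in $K$, a matrix $A$ and a constant $C$ such that every optimal classifier $h$ has the following properties.
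\begin{itemize}
\item[(i)] For all $z\in K\setminus\{z^*\}$ close to $z^*$, with $r=|z-z^*|$,
\[
\frac{r}{C\log(1/r)}\leq|\nabla h(z)-\nabla h(z^*)-A(z-z^*)|\leq\frac{Cr}{\log(1/r)}.
\]
\item[(ii)] If $h$ is $C^2$ near $z^*$, then for all small $r$,
\[
\sup_{|z-z^*|\leq r}\|D^2h(z)-D^2h(z^*)\|\geq\frac1{C\log(1/r)}.
\]
\end{itemize}
In particular, no optimal classifier has a H\"older or Dini continuous Hessian near $z^*$.
\end{thm}

\begin{coro}
Under assumption \ref{ass}, for every $d\geq2$ there are two truncated Gaussian mixtures for which no optimal classifier is $C^{2,\alpha}_{\rm loc}$ in the interior of $X$, for any $\alpha>0$.
\end{coro}

\begin{proof}
Use $\mu_i\otimes m$, where $m$ is a truncated Gaussian on $[-1,1]^{d-2}$. The objective at $h$ is at least $\int T(h(\cdot,w))\,dm(w)$, where $T$ is the planar objective, with equality if $h$ does not depend on $w$. By continuity, all slices $h(\cdot,w)$ of an optimal classifier are therefore optimal in the plane.
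\end{proof}

The rest of this section and the next one prove Theorem \ref{main}.

\subsection{A Game with Five Atoms}

For small $a$, let $\mathcal O:=\{(x,y,u):|x|,|y|<3a,\ |u-\bar u|<a\}$. On $\mathcal O$ we define the generating function (in the terminology of \cite{Trudinger})
\[
G(x,y,u):=\max_{z\in\R^2}\Big\{\Theta\Big(u+\frac12|z-x|^2\Big)-\frac12|z-y|^2\Big\}.
\]
The critical points of the function in braces solve
\begin{equation}\label{crit}
y=z+\theta\big(u+\tfrac12|z-x|^2\big)(z-x),
\end{equation}
so they lie on $[x,y]$. There its Hessian is $-M=-2\,\mathrm{Id}+O(a)$. Hence there is a single critical point $Z(x,y,u)$, and it depends smoothly on $(x,y,u)$. With $\vartheta:=\theta(u+\frac12|Z-x|^2)$ we have
\begin{equation}\label{dG}
Z-x=\frac{y-x}{1+\vartheta},\quad\nabla_xG=\vartheta(Z-x),\quad\nabla_yG=Z-y,\quad\partial_uG=-\vartheta.
\end{equation}
For fixed $u$, $\vartheta$ is a \emph{strictly decreasing} function of $|x-y|$, because $\theta'<0$ and $s\mapsto s(1+\theta(u+s^2/2))$ increases on $[0,6a]$. By \eqref{obst},
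\begin{equation}\label{Gineq}
\varphi_{-1}(y)\geq G(x,y,\varphi_1(x))\quad\text{whenever }(x,y,\varphi_1(x))\in\mathcal O.
\end{equation}
If moreover $(x,y,z)$ is a contact triple, equality holds and $z=Z(x,y,\varphi_1(x))$.

Set $x^0:=ae_2$ and $y^j:=jae_1$ for $j=-1,0,1$. As $\rho\to0$, the data converge to
\[
\mu_1^0:=\tfrac12(\delta_{x^0}+\delta_{-x^0}),\qquad\mu_{-1}^0:=\tfrac13(\delta_{y^{-1}}+\delta_{y^0}+\delta_{y^1}).
\]
The three numbers $\vartheta(x^0,y^j,u)$ are smaller than $1$ for $u=\bar u$ and larger than $1$ for $u=\bar u-a^2$. Fix $u_0$ in between such that their sum is $3$. Let $\theta_j$, $z^j$, $v_j$ be the values of $\vartheta$, $Z$, $G$ at $(x^0,y^j,u_0)$. Then
\[
\theta_0>\theta_1=\theta_{-1},\qquad z^j=\frac{a\,(j,\theta_j)}{1+\theta_j}=\frac a2(j,1)+O(a^3).
\]
So $z^{-1},z^0,z^1$ are the vertices of a nondegenerate isosceles triangle $\triangle$, with a horizontal base and top vertex $z^0$.

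Consider the classifier $g^0(z):=u_0+\frac12\min_\pm|z\pm x^0|^2$. Its potentials satisfy
\begin{equation}\label{atoms}
\varphi_1(\pm x^0)=u_0,\qquad\varphi_{-1}(y^j)=v_j.
\end{equation}
Let the adversary move mass $\theta_j/6$ of class $1$ from $\pm x^0$ to $\pm z^j$, and mass $1/6$ of class $-1$ from $\pm y^j$ to $\pm z^j$. Together with $g^0$, this attack satisfies \eqref{opt1} and \eqref{opt2}, so it is optimal for $\mu^0_{\pm1}$. By Theorem \ref{cs}, every optimal classifier for $\mu^0_{\pm1}$ then agrees with $g^0$ at the points $\pm z^j$ and satisfies \eqref{atoms}. Its contact triples for which $x$ and $y$ are atoms are exactly the six triples $\pm(x^0,y^j,z^j)$.

The next lemma excludes intermediate contact points. It plays the role that the failure of the Ma--Trudinger--Wang condition plays in \cite{Loeper}.

\begin{lem}\label{exclusion}
Let $a$ be small, and let $(x,y,z)$ be a contact triple of an optimal classifier for $\mu^0_{\pm1}$.
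\begin{itemize}
\item[(i)] If $x=x^0$, $z\in\triangle$ and $y_2\geq0$, then $z$ is a vertex of $\triangle$.
\item[(ii)] If $y=0$ and $z\in[-z^0,z^0]$, then $z=\pm z^0$.
\end{itemize}
\end{lem}

\begin{proof}
(i) By \eqref{foc}, $y_2=Y(z):=z_2+\theta(u_0+\frac12|z-x^0|^2)(z_2-a)$. This function vanishes at the vertices, and $\partial_2Y=M_{22}>0$ on $\triangle$. A unit vector $v$ along one of the two upper sides has $v_2=O(a^2)$. On that side, with $p:=(z-x^0)\cdot v=O(a)$,
\[
\partial_v^2Y=(z_2-a)(\theta'+\theta''p^2)+2\theta'pv_2=\frac a2|\theta'(\bar u)|+O(a^3)>0.
\]
Hence $Y<0$ on $\triangle$ except at the vertices.

(ii) By reflection we may take $z=te_2$ with $0\leq t\leq z^0_2$. The contact relations give $g(z)=w(t)$, $x=s(t)e_2$ and $\varphi_1(x)=u(t)$, where
\[
w(t):=\Theta^{-1}\Big(v_0+\frac{t^2}2\Big),\quad s(t):=t+\frac t{\theta(w(t))},\quad u(t):=w(t)-\frac{(s(t)-t)^2}2.
\]
On $[0,z^0_2]$ we have $s'=2+O(a^2)$ and $u=\bar u+O(a^2)$, and $(s,u)=(a,u_0)$ at the right endpoint. Moreover $G(se_2,0,u)=v_0$ identically, since $te_2$ solves \eqref{crit}. Write $\vartheta_j:=\vartheta(se_2,y^j,u)$. Differentiating with \eqref{dG} gives $u'=-ss'/(1+\vartheta_0)$, and then
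\[
\frac d{dt}G(se_2,y^1,u)=\vartheta_1ss'\Big(\frac1{1+\vartheta_0}-\frac1{1+\vartheta_1}\Big)<0\quad\text{for }t>0.
\]
If $t<z_2^0$, we obtain $G(x,y^1,\varphi_1(x))>v_1=\varphi_{-1}(y^1)$, which contradicts \eqref{Gineq}.
\end{proof}

\subsection{A Wedge and a Half-Plane}

From now on $a$ is fixed. We write $B_r$ for the ball of radius $r$ centered at $0$, and
\[
W_L:=\{x\in\R^2:x_2\geq L|x_1|\},\qquad H:=W_0,\qquad L_0:=\frac{z^1_1}{z^0_2-z^1_2}>0.
\]
Let $\mathcal N_\eps:=\mathcal N(0,\diag(\eps^2,1))$, and define $t_\eps\in\R$ by $\mathcal N_\eps(t_\eps e_2+W_{L_0})=\theta_0/3$. As $\eps\to0$, $t_\eps$ has a finite limit $t_0$.

\begin{lem}\label{wedge}
Fix $\eps\in(0,1)$ and consider the data \eqref{data} for small $\rho$. There are a number $\delta=\delta(\rho)$ tending to $0$ with $\rho$, a compact set $S\subset K$ symmetric about the vertical axis, and a point $x^*$ of this axis, such that:
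\begin{itemize}
\item[(i)] $x^*=\xx(z)$ for some $z$ interior to $S$ relative to $K$, and $|x^*-x^0-\rho t_\eps e_2|\leq\delta\rho$;
\item[(ii)] $|\xx-x^0|+|\yy|+|\varphi_1(\xx)-u_0|\leq\delta$ on $S$;
\item[(iii)] $W_{L_0+\delta}\cap B_{\rho/\delta}\subset\xx(S)-x^*\subset W_{L_0-\delta}$ and $H\cap B_{\rho/\delta}\subset\yy(S)\subset H$.
\end{itemize}
\end{lem}

\begin{proof}
The contact triples are symmetric about both axes. Comparing a triple with its mirror image in \eqref{mono} gives $y_2z_2\geq0$.

\emph{Convergence of the attack.} The potentials $\varphi_i$ are nonnegative and uniformly Lipschitz, and $\min T\leq l_1(0)+l_{-1}(0)$. So they are bounded on $X$ uniformly in $\rho$. Since $l_i\circ h\leq\varphi_i$, so are the optimal classifiers. The optimal classifiers $l_1^{-1}\circ\ovg$ are also uniformly Lipschitz. Along subsequences they converge uniformly to optimal classifiers for $\mu^0_{\pm1}$, and limits of contact triples are contact triples.

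The law of $(\xx(z),\yy(z),z)$ under $\nu_{-1}$ is symmetric, its second marginal is $\mu_{-1}$, and its first marginal is at most $C\mu_1$. It therefore converges to the uniform law on the six triples $\pm(x^0,y^j,z^j)$. Under $\nu_1=\theta(g)\nu_{-1}$, the limiting weights are $\theta_j/6$.

\emph{Localization.} Let $\Phi:=\varphi_1+\frac12|\cdot|^2$. The convex functions
\[
\Phi_\rho(\xi):=\big(\Phi(x^0+\rho\xi)-\Phi(x^0)\big)/\rho
\]
are uniformly Lipschitz, and the law of $\nabla\Phi_\rho$ under $\mathcal N_\eps$ tends to $\sum_j\frac{\theta_j}3\delta_{z^j}$. Gradients of converging convex functions converge almost everywhere. Any limit $\Phi_0$ is thus a maximum of three affine functions with slopes $z^j$, whose cells have probabilities $\theta_j/3$. As $\Phi_0$ is even in $\xi_1$, it equals $\max_jz^j\cdot(\xi-t_\eps e_2)$ up to a constant.

Consider contact triples with $(x-x^0)/\rho\to\xi$. Every cluster point of $z$ lies in $\partial\Phi_0(\xi)\subset\triangle$. In particular $z_2>0$ eventually, so $y_2\geq0$, and the cluster point is a vertex by lemma \ref{exclusion}(i). The same blow-up of $\varphi_{-1}+\frac12|\cdot|^2$ at $0$ has limits whose gradient is $\pm z^0$ almost everywhere. By lemma \ref{exclusion}(ii), if $y/\rho$ stays bounded then $z$ can only cluster at $\pm z^0$.

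By a diagonal argument there is $\delta'=\delta'(\rho)\to0$ such that, for all contact triples,
\[
|x-x^0|\leq\frac\rho{\delta'}\Rightarrow\min_j|z-z^j|\leq\delta',\qquad
|y|\leq\frac\rho{\delta'}\Rightarrow\min_\pm|z\pm z^0|\leq\delta'.
\]
Let $S:=\{z\in K:|z-z^0|\leq2\delta'\}$. Then (ii) holds for some $\delta\to0$, because $(x^0,0,z^0)$ is the only limiting triple with $z=z^0$. The assertions on $\yy(S)$ follow from $\yy(K)=X$ and $y_2z_2\geq0$, using the mirror triple when $y_2=0$.

\emph{The triple point.} Consider the segment with endpoints $x^0+\rho(t_\eps\pm1)e_2$. It is covered by two closed sets: the points having a contact point within $\delta'$ of $z^0$, and those having one within $\delta'$ of $z^{1}$ or $z^{-1}$. For small $\rho$, the first set contains the upper endpoint and the second contains the lower one. So they meet at some $x^*$. By symmetry there are $\hat z^j\in K$ with $\xx(\hat z^j)=x^*$ and $|\hat z^j-z^j|\leq\delta'$, for all three values of $j$. Since $t_\eps e_2$ is the only point where $\partial\Phi_0$ contains the three vertices, (i) follows.

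If $z\in S$, the two inequalities $(\xx(z)-x^*)\cdot(z-\hat z^{\pm1})\geq0$ give $\xx(z)-x^*\in W_{L_0-C\delta'}$. Conversely, let $x=\xx(z)\neq x^*$ satisfy $x-x^*\in W_{L_0+C\delta'}$ and $|x-x^0|\leq\rho/\delta'$. If $z$ were within $\delta'$ of $z^{\pm1}$, we would have $(x-x^*)\cdot(z-\hat z^0)<0$ for a suitable constant $C$, contradicting \eqref{mono}. Hence $z\in S$. Enlarging $\delta$ gives (iii).
\end{proof}

\section{Analysis of the Singularity}\label{sec-local}

To a pair $(x,y)\in\R^2\times\R^2$ we associate the complex numbers
\[
\zeta:=x_1+\ii y_2,\qquad F:=y_1+\ii x_2,
\]
and we identify $\mathbb C$ with $\R^2$. The motivation is classical: along the graph of an area-preserving gradient of a convex function, $F$ is a holomorphic function of $\zeta$. A map from $W_L$ to $H$ requires $\operatorname{Im}F=L|\zeta|$ for real $\zeta$, which suggests $F\approx\frac{2L}\pi\zeta\log(\ii/\zeta)$. We shall recover this logarithm one scale at a time.

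\subsection{Improvement of Flatness}

Let $Q:=[-1,1]\times[0,1]$, let $\DD$ be the open disc of radius $1/2$ centered at $0$, and let $\tau:=10^{-4}$. Fix a radial function $0\leq\psi\in C_c^\infty(\DD)$ with $\int_H\psi=1$, and set $\psi_\tau:=\tau^{-2}\psi(\cdot/\tau)$.

Given $\eta,E>0$ and $0\leq L\leq L'$, we consider a compact set $\Gamma\subset W_L\times H$, invariant under $(x_1,y_1)\mapsto(-x_1,-y_1)$, and a measure $\sigma$ on $\Gamma$ such that:
\begin{itemize}
\item[(H1)] $|x|,|y|\leq2$ and $|x-y|\leq\eta$ on $\Gamma$.
\item[(H2)] The first projection of $\Gamma$ contains $Q\cap W_{L'}$ and the second contains $Q$. On these projections, the marginals of $\sigma$ have densities in $[1-E,1+E]$.
\item[(H3)] There is a convex $\phi:\R^2\to\R$ with $\phi(x')\geq\phi(x)+y\cdot(x'-x)-E$ for all $(x,y)\in\Gamma$ and $x'\in\R^2$.
\end{itemize}

\begin{lem}\label{step}
There are absolute constants $\eta\in(0,\tau/10)$, $E_*>0$ and $C$ such that, if (H1)--(H3) hold with $E,L'\leq E_*$, then:
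\begin{itemize}
\item[(i)] $\frac12\leq\int\psi(\zeta)\,d\sigma\leq2$;
\item[(ii)] $\big|\int(\psi_\tau-\psi)(\zeta)\,d\sigma-\frac{2L}\pi\log\frac1\tau\big|\leq C(\sqrt E+L'-L)$;
\item[(iii)] there is $\beta\in[\frac12,2]$ such that $|F-\beta\zeta|\leq\eta\tau/2$ for all pairs of $\Gamma$ with $|\zeta|\leq4\tau$.
\end{itemize}
\end{lem}

\begin{proof}
Since $|\zeta-y|\leq\eta$, the integral in (i) is $1+O(\eta+E)$. We fix $\eta$ accordingly, and take $E_*$ much smaller than $\eta^2$.

\emph{Partial Legendre transform.} Replace $\phi$ by the supremum of the affine functions in (H3), then average it with its reflection. We may thus assume that $\phi$ is $2$-Lipschitz and even in $x_1$. For $|s|,|t|\leq3$ set
\[
U(s,t):=\max_{L|s|\leq p\leq2}\{pt-\phi(s,p)\}.
\]
This function is even and concave in $s$, convex in $t$, and Lipschitz with an absolute constant. Using right derivatives, put $P:=\partial_tU$ and $V:=-\partial_sU$. Note that $P\geq L|s|$.

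For $(x,y)\in\Gamma$ we have $U(x_1,t)\geq x_2t-\phi(x)$, and (H3) gives $U(s,y_2)\leq x_2y_2-\phi(x)-y_1(s-x_1)+E$. Hence
\begin{equation}\label{sub}
\begin{split}
U(x_1,t)-U(x_1,y_2)&\geq x_2(t-y_2)-E,\\
U(s,y_2)-U(x_1,y_2)&\leq-y_1(s-x_1)+E.
\end{split}
\end{equation}
With $\omega:=\sqrt E$, it follows that
\begin{equation}\label{sandwich}
\begin{split}
P(x_1,y_2-\omega)-\omega&\leq x_2\leq P(x_1,y_2+\omega)+\omega,\\
V(x_1-\omega,y_2)-\omega&\leq y_1\leq V(x_1+\omega,y_2)+\omega.
\end{split}
\end{equation}
Apply this to pairs with $x=(s,t\pm(\eta+\omega))$ or $y=(s\pm(\eta+\omega),t)$. They exist by (H2), unless $(s,t-\eta-\omega)\notin W_{L'}$, in which case we use $P\geq0$ instead. We obtain
\begin{equation}\label{close}
|P-t|\leq2\eta,\quad|V-s|\leq2\eta\qquad\text{for }|s|\leq\tfrac12,\ 0\leq t\leq\tfrac12.
\end{equation}

\emph{Two identities.} We claim that for $f\in C_c^\infty(\DD)$,
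\begin{align}
\int f(\zeta)\,d\sigma&=-\int_H(P-L|s|)\,\partial_tf+O\big(\|f\|_{C^1}(\omega+L'-L)\big),\label{id1}\\
\int f(\zeta)\,d\sigma&=-\int_HV\,\partial_sf+O\big(\|f\|_{C^1}\omega\big).\label{id2}
\end{align}
Write $f(\zeta)=-\int_0^{1/2}\partial_tf(x_1,t)1_{\{y_2\leq t\}}dt$. By \eqref{sandwich}, the indicator equals $1_{\{x_2\leq P(x_1,t)\}}$ unless
\[
P(x_1,t-\omega)-\omega\leq x_2\leq P(x_1,t+\omega)+\omega.
\]
Since $P$ is bounded, these exceptional $(x,t)$ form a set of Lebesgue measure $O(\omega)$. After changing the indicator, the integrand depends on $(x,t)$ only. Since $L|s|\leq P\leq1$, the integral of the density of the first marginal over $\{x_1=s,\ x_2\leq P(s,t)\}$ is $P-L|s|+O(E+L'-L)$. This proves \eqref{id1}.

Likewise, in $f(\zeta)=-\int\partial_sf(s,y_2)1_{\{x_1\leq s\}}ds$ we may replace the indicator by $1_{\{y_1\leq V(s,y_2)\}}$. Points with $|y_1|>1$ then contribute nothing, because $|V|<1$ and $\int\partial_sf\,ds=0$. The others contribute $-\int_H(V+1)\partial_sf+O(E\|f\|_{C^1})$. This proves \eqref{id2}.

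\emph{Proof of (ii).} Let $\chi:=\frac1{2\pi}\log|\cdot|*(\psi_\tau-\psi)$. It is radial, it belongs to $C_c^\infty(\DD)$ by Newton's theorem, $\Delta\chi=\psi_\tau-\psi$, and $\chi(0)=\frac1\pi\log\tau$. Add \eqref{id1} for $f=\chi_{ss}$ to \eqref{id2} for $f=\chi_{tt}$. As $\chi_{sst}$ vanishes for $t=0$, integration by parts gives
\[
\int_H(\chi_{sst}\,\partial_tU-\chi_{stt}\,\partial_sU)=0.
\]
The only remaining main term is
\[
L\int_H|s|\chi_{sst}=-L\int_\R|s|\chi_{ss}(s,0)\,ds=-2L\chi(0)=\frac{2L}\pi\log\frac1\tau.
\]

\emph{Proof of (iii).} Suppose that (iii) fails along a sequence with $E,L'\to0$. Up to additive constants and a subsequence, the functions $U$ converge uniformly to a limit, still denoted by $U$. By \eqref{id1} and \eqref{id2}, $\int_H\nabla U\cdot\nabla f=0$ for all $f\in C_c^\infty(\DD)$. So $\widetilde U(s,t):=U(s,|t|)$ is harmonic in $\DD$, and $\Psi:=-\partial_s\widetilde U+\ii\partial_t\widetilde U$ is holomorphic.

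Since $\widetilde U$ is even in each variable, $\Psi(0)=0$ and $\beta:=\Psi'(0)$ is real. By \eqref{close}, $|\Psi(\zeta)-\zeta|\leq3\eta$ on $\DD$. Cauchy's estimates give $|\beta-1|\leq6\eta$ and
\[
|\Psi(\zeta)-\beta\zeta|\leq24\eta|\zeta|^2\leq\eta\tau/4\qquad\text{for }|\zeta|\leq4\tau.
\]
Any limit of pairs with $|\zeta|\leq4\tau$ satisfies \eqref{sub} with $E=0$. Hence $y_1=-\partial_s\widetilde U(\zeta)$, and $x_2=\partial_t\widetilde U(\zeta)$ if $y_2>0$. If $y_2=0$, then $0\leq x_2\leq\partial_t\widetilde U(\zeta)=0$. In all cases $F=\Psi(\zeta)$. So (iii) holds with this $\beta$ far enough along the sequence, a contradiction.
\end{proof}

\subsection{Iteration}

We return to the game. For each small $\eps$, we take $\rho\leq\eps$ so small that $\delta\leq\eps^2$ in lemma \ref{wedge}. In this paragraph, constants depend only on the losses and on $a$.

Let $u^*:=\varphi_1(x^*)$, and let $z^*$ and $\theta^*$ be the values of $Z$ and $\vartheta$ at $(x^*,0,u^*)$. We do not know yet that $z^*\in K$. The vector $q:=z^*-x^*$ is vertical, so
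\[
M^*:=M(u^*+\tfrac12|q|^2,q)=\diag(M_1,M_2),\qquad M_1,M_2>0.
\]
Differentiating \eqref{crit} at $(x^*,0,u^*)$ gives
\begin{equation}\label{dZ}
M^*dZ=dy+\theta^*dx\qquad\text{whenever }du=q\cdot dx.
\end{equation}
For a contact triple with $z\in S$, we use the coordinates
\[
\tilde x:=x-x^*,\qquad\tilde y:=\kappa(M^*)^{-1}y,\qquad
\kappa:=\Big(\frac{\theta^*f_{-1}(0)\det M^*}{f_1(x^*)}\Big)^{1/2}.
\]
By lemma \ref{wedge}, the numbers $\theta^*,M_1,M_2,\kappa$ have positive limits as $\eps\to0$.

\medskip
\textbf{Approximate bilinearity.} Put $b(x,y):=G(x,y,\varphi_1(x))$. Let $(x,y,z)$ and $(\bar x,\bar y,\bar z)$ be contact triples with $z,\bar z\in S$. Suppose that $x-x^*$, $\bar x-x^*$, $y$, $\bar y$ and a further point $y'$ all have norm at most $\omega\leq2\delta$. Since $Z$ is smooth and $\varphi_1$ is Lipschitz, both $z-x$ and $\bar z-\bar x$ equal $q+O(\omega)$. The two subgradient inequalities of lemma \ref{contact} then give
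\begin{equation}\label{du}
\varphi_1(x)-\varphi_1(\bar x)=q\cdot(x-\bar x)+O(\omega|x-\bar x|).
\end{equation}
Integrating $\nabla_yG=Z-y$ from $\bar y$ to $y'$, and using \eqref{dZ} and \eqref{du}, we get
\begin{multline}\label{cross}
b(x,y')-b(x,\bar y)-b(\bar x,y')+b(\bar x,\bar y)\\
=\theta^*(x-\bar x)\cdot(M^*)^{-1}(y'-\bar y)+O(\omega|x-\bar x||y'-\bar y|).
\end{multline}
On the other hand, \eqref{Gineq} says that
\begin{equation}\label{bmax}
b(x,y')-\varphi_{-1}(y')\leq0=b(x,y)-\varphi_{-1}(y).
\end{equation}

\textbf{Rescaling.} At a scale $(r,\lambda)$, with $r,\lambda>0$, we set
\[
\hat x:=\Big(\frac{\tilde x_1}r,\frac{\tilde x_2}{\lambda r}\Big),\qquad
\hat y:=\Big(\frac{\tilde y_1}{\lambda r},\frac{\tilde y_2}r\Big),\qquad
\hat\nu:=\frac{\theta^*\,\nu_{-1}}{\lambda r^2f_1(x^*)}.
\]
Restrict $\hat\nu$ to a compact subset of $S$. By \eqref{opt2}, \eqref{push} and the choice of $\kappa$, its images by $\hat x$ and $\hat y$ have densities
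\begin{equation}\label{dens}
\frac{\theta^*f_1(x)}{\theta(g(z))f_1(x^*)}\qquad\text{and}\qquad\frac{f_{-1}(y)}{f_{-1}(0)}
\end{equation}
on the respective images of that subset.

Let $S(r,\lambda):=\{z\in S:\hat x\in Q\text{ or }\hat y\in Q\}$. Let $\Gamma$ and $\sigma$ be the images of $S(r,\lambda)$ and of $\hat\nu|_{S(r,\lambda)}$ by $(\hat x,\hat y)$. We call the scale \emph{flat} if $|\hat x-\hat y|\leq\eta$ on $S(r,\lambda)$.

\begin{lem}\label{hyp}
Let $\eps$ be small. At a flat scale with $\lambda\geq1$, $r\leq\eps\rho$ and $\lambda r\leq\rho$, conditions (H1)--(H3) hold with
\[
L=\frac{L_0-\delta}\lambda,\qquad L'=\frac{L_0+\delta}\lambda,\qquad
E=C\Big(\frac r{\eps\rho}+\frac{\lambda r}\rho+\lambda^2r\Big).
\]
\end{lem}

\begin{proof}
Flatness gives (H1), and lemma \ref{wedge} gives the symmetry and the inclusions. On $S(r,\lambda)$ we have $|\tilde x_1|,|\tilde y_2|\leq2r$ and $|\tilde x_2|,|\tilde y_1|\leq2\lambda r$. In these boxes, \eqref{data} and $|x^*-x^0|\leq C\rho$ give
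\[
|\partial_1\log f_1|+|\partial_2\log f_{-1}|\leq\frac C{\eps\rho},\qquad
|\partial_2\log f_1|+|\partial_1\log f_{-1}|\leq\frac C\rho.
\]
Also $\theta(g(z))=\vartheta(x,y,\varphi_1(x))=\theta^*+O(\lambda r)$. So (H2) follows from \eqref{dens}.

Fix $\bar z\in S(r,\lambda)$ in \eqref{cross}. For all $z,z'\in S(r,\lambda)$ we obtain
\[
\frac\kappa{\theta^*}\big(b(x,y')-\varphi_{-1}(y')\big)=\tilde x\cdot\tilde y'-b_1(x)-b_2(y')+O((\lambda r)^3)
\]
for some bounded functions $b_1,b_2$. Define $\phi(\xi):=\sup_{z'}\{\xi\cdot\tilde y'-b_2(y')\}$. By \eqref{bmax}, $z'=z$ achieves the supremum defining $\phi(\tilde x)$ up to $O((\lambda r)^3)$. Since $\tilde x\cdot\tilde y=\lambda r^2\hat x\cdot\hat y$, dividing by $\lambda r^2$ gives (H3).
\end{proof}

The anisotropy of the Gaussians serves to provide a first flat scale.

\begin{lem}\label{start}
There is $\beta_0>0$ such that, for every small $s_0>0$, the scale $(r_0,\lambda_0):=(s_0\eps\rho,\beta_0/\eps)$ is flat when $\eps$ is small enough.
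\end{lem}

\begin{proof}
Rescale the whole of $S$ at the scale $(\eps\rho,1/\eps)$, and let $\eps\to0$. By lemma \ref{wedge} and dominated convergence, the densities \eqref{dens} converge in $L^1$ to
\[
e^{-\frac12|\hat x|^2-t_0\hat x_2}\,1_H(\hat x)\qquad\text{and}\qquad e^{-c_1\hat y_1^2-c_2\hat y_2^2}\,1_H(\hat y),
\]
with $c_1,c_2>0$. These two product densities thus have the same mass. The product $\mathcal T$ of the increasing rearrangements in each coordinate transports the first to the second. It is a strictly monotone diffeomorphism of $H$ and the gradient of a convex function, and $\mathcal T(0)=0$. Both densities equal $1$ at the origin, so $D\mathcal T(0)=\diag(\beta_0,1/\beta_0)$ for some $\beta_0>0$.

In the rescaled variables, the error in \eqref{cross} is at most $C\delta/\eps\leq C\eps$ times the product of the lengths of the two increments. Summing \eqref{bmax} over cycles, we see that every weak limit of $(\hat x,\hat y)_\#(\hat\nu|_S)$ has cyclically monotone support. Two absolutely continuous finite measures of equal mass have only one coupling with this property \cite{McCann}. Hence every point of the graph of $\mathcal T$ is a limit of rescaled pairs. Cycles of length two also give, for any two rescaled pairs,
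\begin{equation}\label{almost}
(\hat x-\hat x')\cdot(\hat y-\hat y')\geq-C\eps|\hat x-\hat x'||\hat y-\hat y'|.
\end{equation}

Consider rescaled pairs with $\hat x\to\xi\in H$. If $|\hat y|\to\infty$ and $\hat y/|\hat y|\to v\in H$, then \eqref{almost} gives $(\xi-\xi')\cdot v\geq0$ for all $\xi'\in H$. This is false for $\xi'=\xi+v$. So $\hat y$ stays bounded. If $\mathcal T(\xi'')$ is one of its cluster points, then $(\xi-\xi')\cdot(\mathcal T(\xi'')-\mathcal T(\xi'))\geq0$ for all $\xi'\in H$. Taking $\xi'=(\xi+\xi'')/2$ forces $\xi''=\xi$. The roles of $\hat x$ and $\hat y$ can be exchanged.

Thus the pairs with one component in a given bounded set stay bounded and converge uniformly to the graph of $\mathcal T$. At the scale $(r_0,\lambda_0)$, this gives $|\hat x-\hat y|\leq Cs_0+o(1)$ on $S(r_0,\lambda_0)$.
\end{proof}

\begin{prop}\label{iter}
Choose successively $s_0$ and $\eps$ small enough, and let $r_k:=\tau^kr_0$. There are numbers $\lambda_k$ with $\frac12\leq\lambda_{k+1}/\lambda_k\leq2$ such that all scales $(r_k,\lambda_k)$ are flat and
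\[
C^{-1}(\lambda_0+k)\leq\lambda_k\leq C(\lambda_0+k).
\]
\end{prop}

\begin{proof}
Suppose that the scales $0,\dots,k$ have been constructed, that they are flat, and that $\lambda_j\geq\lambda_0/16$ for $j\leq k$. Since $\lambda_j\leq2^j\lambda_0$ and $\tau\leq1/8$, lemma \ref{hyp} applies at scale $j$ with $E\leq Cs_02^{-j}$ and $L'\leq C\eps$. So lemma \ref{step} applies at all these scales.

Put $\lambda_{k+1}:=\beta\lambda_k$, with $\beta$ given by lemma \ref{step}(iii) at scale $k$, and write $S_k:=S(r_k,\lambda_k)$. Then $S_{k+1}\subset S_k$. In the coordinates of scale $k$, the points of $S_{k+1}$ satisfy $|\zeta|\leq3\tau+\eta\leq4\tau$. Their value of $|\hat x-\hat y|$ at scale $k+1$ is $|F-\beta\zeta|/(\beta\tau)\leq\eta$. So the new scale is flat. The same estimate shows that the points of $S_k$ with $|\zeta|\leq\tau/2$ belong to $S_{k+1}$.

Let $\sigma_j$ be the measure at scale $j$, and $m_j:=\lambda_j\int\psi(\zeta)\,d\sigma_j$. By the last observation, $m_{j+1}=\lambda_j\int\psi_\tau(\zeta)\,d\sigma_j$. With $c_0:=\frac{2L_0}\pi\log\frac1\tau$, parts (i) and (ii) of lemma \ref{step} give, for $j\leq k$,
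\[
\frac{\lambda_j}2\leq m_j\leq2\lambda_j,\qquad|m_{j+1}-m_j-c_0|\leq C\delta+C\sqrt{s_0}\,2^{-j/2}m_j.
\]
We choose $s_0$ so that both products $\prod_{j\geq0}(1\pm C\sqrt{s_0}\,2^{-j/2})$ lie in $[\frac12,2]$, and then $\eps$ so that $C\delta\leq c_0/2$. It follows that
\[
\tfrac12\big(m_0+\tfrac12c_0k\big)\leq m_k\leq2(m_0+2c_0k).
\]
This is the announced estimate on $\lambda_k$. It also yields $\lambda_{k+1}\geq m_k/4\geq m_0/8\geq\lambda_0/16$, which closes the induction.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

All parameters are now fixed, and constants may depend on them. We write $\asymp$ for equality up to positive constant factors. Here $\zeta$ and $F$ are computed from $(\tilde x,\tilde y)$.

The point of $S$ given by lemma \ref{wedge}(i) has $\tilde x=0$, so it lies in every $S_k$. By flatness its $y$ is $0$, so this point is $z^*$. Hence $S_0$ is a neighbourhood of $z^*$ in $K$, and $\bigcap_kS_k=\{z^*\}$.

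Let $z\in S_0\setminus\{z^*\}$, and let $k$ be the last index with $z\in S_k$. At scale $k$ we have $\tau/2\leq|\hat x|\leq2$, and both $\zeta/r_k$ and $F/(\lambda_kr_k)$ are within $\eta<\tau/10$ of $\hat x$. So $|\zeta|\asymp r_k$ and $|F|\asymp\lambda_kr_k$. By Proposition \ref{iter}, as $z\to z^*$,
\begin{equation}\label{log}
|\zeta|\asymp\frac{|F|}{\log(1/|F|)}.
\end{equation}

By \eqref{dZ}, and \eqref{du} with $\bar z=z^*$,
\[
z-z^*=\kappa^{-1}\tilde y+\theta^*(M^*)^{-1}\tilde x+O(|F|^2).
\]
In particular,
\begin{equation}\label{dir}
z-z^*=\Big(\frac{\tilde y_1}\kappa,\frac{\theta^*\tilde x_2}{M_2}\Big)+o(|F|),\qquad|z-z^*|\asymp|F|.
\end{equation}
Since $\nabla g(z)=z-x$ on $K$, the same expansion gives
\[
\nabla g(z)-\nabla g(z^*)=\diag\Big(1,1-\frac{M_2}{\theta^*}\Big)(z-z^*)+\Big(-\tilde x_1,\frac{M_2\,\tilde y_2}{\kappa\theta^*}\Big)+O(|F|^2).
\]
The middle term has norm $\asymp|\zeta|$. Now $\nabla h=(l_1^{-1})'(g)\nabla g$. By lemma \ref{contact}, the nonzero factor $(l_1^{-1})'(g(z))$ is affine in $z$ up to $O(|z-z^*|^2)$. With \eqref{log} and \eqref{dir}, this proves (i). The matrix $A$ and the constants depend only on the contact triples and on $\varphi_1$, hence not on $h$.

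For each $k$, lemma \ref{wedge}(iii) provides two points of $S_k$ with $\hat y=e_1$ and $\hat y=e_2$. For these points, $F/(\lambda_kr_k)$ is within $\eta$ of $e_1$ and $e_2$ respectively. By \eqref{dir}, they lie at distance $\asymp\lambda_kr_k$ from $z^*$, in uniformly independent directions. In particular $z^*$ is not isolated in $K$.

If $h$ is $C^2$ near $z^*$, the upper bound in (i) along these points forces $D^2h(z^*)=A$. The lower bound and the mean value inequality then give (ii) when $r$ is the distance from $z^*$ to one of these points. Consecutive distances are comparable, so (ii) holds for all small $r$. Finally, $\int_0\frac{dr}{r\log(1/r)}=\infty$, which excludes a Dini modulus. \qed

\begin{rem}
Each $S_k$ has positive mass, so $z^*$ belongs to the support of the corrupted data. The unique optimal attack on class $1$ is the map $x\mapsto x+\nabla\varphi_1(x)$. It has no continuous representative near $x^*$, where the subdifferential of $\varphi_1+\frac12|\cdot|^2$ contains a triangle.
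\end{rem}

\begin{rem}
By \cite[Remark 5.1 and Proposition 5.5]{CS}, the solutions of the softmax regularization, for a reference measure with full support, are uniformly bounded and Lipschitz, and their cluster points are optimal classifiers. For the data of Theorem \ref{main}, their $C^{2,\alpha}$ norms near $z^*$ therefore cannot stay bounded as the regularization vanishes.
\end{rem}

\section{Conclusions}\label{sec-concl}

For the quadratic cost on a cube and losses as in assumption \ref{ass}, the regularity obtained in \cite{CS} can be raised to $C^{1,1}$. As soon as $d\geq2$, it cannot be raised to any class $C^{2,\alpha}$, even for positive analytic densities and whatever the choice of such losses. The obstruction is a point where three branches of the optimal attack meet. On an interval, analytic losses and smooth positive densities always give a smooth solution.

\smallskip

Two questions remain about the planar example. Theorem \ref{main} does not say whether some optimal classifier is $C^2$ with a logarithmic modulus. The proof also uses both reflection symmetries of the data, and we have not shown that the singularity survives perturbations which break them.

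\end{document}
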